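\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sF}{\mathscr F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\PD}{\mathcal S^n_{++}}
\newcommand{\bQ}{\bar Q}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Competing insiders in the multi-asset Kyle model:\\ generic non-existence of symmetric linear equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Kyle's model with at least two assets, at least two risk-neutral insiders holding exchangeable nondegenerate Gaussian signals, and a bounded, uniformly elliptic, stochastic noise covariance. We consider symmetric linear equilibria, the class of Foster--Viswanathan and Back--Cao--Willard, with matrix coefficients that may depend on exogenous public information. Suppose first that the noise covariance is a scalar process times a fixed matrix, for instance constant. Then such an equilibrium exists if and only if one change of portfolios diagonalizes the covariances of values, signals, and noise trades, and it is unique in this class. For general stochastic liquidity, the noise covariances that admit such an equilibrium form a nowhere dense set in $L^1$. The failure also occurs in discrete time: for constant data that cannot be so diagonalized, there is no symmetric linear equilibrium once the number of auctions is large. The proofs rest on a rigidity theorem for an overdetermined matrix forward--backward system.

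\medskip
\noindent\textbf{Keywords:} Kyle model, imperfect competition, stochastic liquidity, cross-impact, matrix-valued martingales

\medskip
\noindent\textbf{MSC (2020):} 91G15, 91A27, 60G44, 60H30
\end{abstract}

\tableofcontents

\section{Introduction}

Kyle's model \cite{kyle} describes how an informed trader, hidden among noise traders, moves the prices set by competitive market makers. With one insider, its continuous-time equilibrium has proved robust. Back \cite{back} allows non-Gaussian values, and Back, Cocquemas, Ekren, and Lioui \cite{bcel} allow several assets with any constant nondegenerate noise covariance. Collin-Dufresne and Fos \cite{cdf} and Ekren, Mostowski, and \v Zitkovi\'c \cite{emz} treat one asset with stochastic liquidity. Ekren, Nikitopoulos, and Vy \cite{env} combine several assets with stochastic liquidity. They obtain a linear equilibrium under a martingale hypothesis on matrix-valued market depth, verify it in models with a common eigenbasis, and identify non-commutativity as the remaining difficulty.

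The standard dynamic models with competing insiders have one asset. They are due to Foster and Viswanathan \cite{fv} in discrete time and to Back, Cao, and Willard \cite{bcw} in continuous time. Both study symmetric linear equilibria. Choi and Larsen \cite{cl} recently proved that the discrete equilibrium exists for every number of auctions and converges to the continuous one. With several assets and several insiders but one auction, Caball\'e and Krishnan \cite{ck} construct a linear equilibrium. Thus any two of three features (several assets, several insiders, frequent trading) are compatible with symmetric linear equilibrium.

This paper shows that the three together are in general not. Let $C$ be the covariance of the asset values, $D$ the covariance of an insider's signal around the average signal, and $\bQ$ the noise covariance, all positive definite. A symmetric linear equilibrium exists in continuous time if and only if
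\begin{equation}\label{eq:comm}
C\bQ D=D\bQ C .
\end{equation}
The same criterion holds when $\bQ$ is multiplied by a stochastic volume factor bounded above and below. Condition \eqref{eq:comm} says that, in suitable portfolios, the market splits into one-asset markets. So the common eigenbasis, a tractable special case in \cite{env}, becomes a necessary condition here. For general bounded, uniformly elliptic liquidity we prove that non-existence is generic, even with independent signals. We also prove that if \eqref{eq:comm} fails, the multi-asset Foster--Viswanathan game has no symmetric linear equilibrium at high trading frequency.

The mechanism has two parts. First, the price-impact matrix must be symmetric, since otherwise fast trading loops are profitable. This idea is due to Huberman and Stanzl \cite{hs} and Schneider and Lillo \cite{sl}. Second, the first-order conditions prescribe the drift of market depth, and under competition this drift is not automatically symmetric. The main work is to show that, for one-factor liquidity, the resulting overdetermined system has only commuting solutions. This differs from the known non-existence for identical signals \cite{bcw}, where $D=0$ and the discrete-time equilibria do exist \cite{hsub}.

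Section~\ref{sec:model} sets up the model, and section~\ref{sec:main} states the theorems. Section~\ref{sec:system} presents the equilibrium system, its a priori bounds, and its rigidity. Section~\ref{sec:ex} constructs the equilibrium in the diagonal case and gives examples. The proofs are in the appendices. All results concern symmetric linear equilibria in pure strategies; we make no claim about other equilibria.

\subsection{Notations}
We write $\PD$ for the symmetric positive definite matrices, $[A,B]=AB-BA$, $|\cdot|$ for the Frobenius norm, and $\|\cdot\|$ for the operator norm. Matrix inequalities are in the Loewner order. With $N\ge2$ insiders, we put
\[
b=1/N,\qquad a=1-b,\qquad\text{so that } 0<b\le\tfrac12\le a .
\]
The letter $c$ denotes a positive finite constant that may change from line to line. ``A.e.'' refers to $dt\otimes\mathbb P$.

\section{The model}\label{sec:model}

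\subsection{Informal description}
There are $n$ assets, whose values are announced at time $T$. Each of $N$ risk-neutral insiders receives a private signal at time $0$ and may trade every asset. The market maker sees only the total order flow and a public Brownian motion that drives liquidity. Each insider takes as given the pricing rule and the trading rules of her rivals.

\subsection{Probabilistic set-up and definitions}
The signals $s^1,\dots,s^N$ are $\R^n$-valued, jointly Gaussian, and exchangeable. As in \cite{bcw}, up to scaling, the value is the aggregate of the signals:
\[
v=b\sum_{i}s^i\sim\mathcal N(p_0,C),\qquad s^i-v\sim\mathcal N(0,D),\qquad C,D\in\PD .
\]
By exchangeability, $s^i-v$ is independent of $v$. Independent signals give $D=(N-1)C$.

Let $B$ and $W$ be Brownian motions of dimensions $n$ and $d$, independent of each other and of the signals. Filtrations are augmented, and $\E_t=\E[\,\cdot\mid\sF^W_t]$. Fix $0<q_-<q_+$. Let $\cQ$ be the set of $\sF^W$-progressive symmetric matrix processes with $q_-I\le Q_t\le q_+I$, with the metric $\E\int_0^T|Q_t-Q'_t|\,dt$. For $Q\in\cQ$, the noise demand is $Z=\int Q^{1/2}dB$. If insider $i$ trades at rate $\theta^i$, the order flow is $Y=Z+\sum_i\int\theta^i dt$.

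\begin{definition}[Symmetric linear profile]
A \emph{symmetric linear profile} consists of $\sF^W$-progressive $n\times n$ matrices $\alpha,\beta$ and a vector $\gamma$. They are required to lie in $L^1(dt\otimes\mathbb P)$ and to be a.s.\ square integrable on $[0,t]$ for each $t<T$. The insiders and the market maker use the rules
\begin{gather}
\theta^i_t=b\big(\beta_t(s^i-P_t)+\alpha_tP_t+\gamma_t\big),\label{eq:theta}\\
dP_t=\Lambda_t\big(dY_t-(\alpha_tP_t+\gamma_t)\,dt\big),\qquad P_0=p_0,\label{eq:price}
\end{gather}
where
\[
S_t=C^{-1}+\int_0^t\beta_r^\top Q_r^{-1}\beta_r\,dr,\qquad \Sigma_t=S_t^{-1},\qquad\Lambda_t=\Sigma_t\beta_t^\top Q_t^{-1}.
\]
\end{definition}

Formula \eqref{eq:theta} is the general rule that is affine in the signal and the current price. ``Symmetric'' refers to the insiders: the matrices $\alpha,\beta,\Lambda$ are not assumed symmetric or invertible. Rule \eqref{eq:price} is the Kalman--Bucy filter, applied conditionally on $W$. So when everybody follows \eqref{eq:theta}, we have $P_t=\E[v\mid\sF_t^{Y,W}]$, with conditional covariance $\Sigma_t$. From now on, $P$ and $\theta^i$ denote these on-path processes.

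Suppose that insider $i$ trades at rate $\theta^i+u$, while the others keep their feedback rules. The price becomes $P+\delta$, where
\begin{equation}\label{eq:delta}
\dot\delta=\Lambda y,\qquad y:=u-(a\beta+b\alpha)\delta,\qquad\delta_0=0 .
\end{equation}
Whatever she does, observing $Y$ is equivalent for her to observing $\xi=Z+\int\beta v\,dt$. Her filtration is therefore $\sF^i=\sigma(s^i)\vee\sF^{\xi,W}$.

\begin{definition}[Equilibrium]
A deviation $u$ is \emph{admissible} if it is $\sF^i$-progressive, a.s.\ square integrable on $[0,t]$ for each $t<T$, and the integrand of
\[
J^i(u)=\E\int_0^T(v-P_t-\delta_t)^\top(\theta_t^i+u_t)\,dt
\]
lies in $L^1(dt\otimes\mathbb P)$. The profile is a \emph{symmetric linear equilibrium} if $J^i(u)\le J^i(0)$ for every $i$ and every admissible $u$.
\end{definition}

\subsection{The game with finitely many auctions}
Fix $\bQ\in\PD$ and an integer $K$, and put $\Delta=T/K$. The noise orders in auctions $k=1,\dots,K$ are independent $\mathcal N(0,\Delta\bQ)$ vectors. A symmetric linear profile has deterministic coefficients and prescribes the orders
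\[
\theta_k^i=b\big(\beta_k(s^i-P_{k-1})+\alpha_kP_{k-1}+\gamma_k\big).
\]
The rational price is $P_k=P_{k-1}+\Lambda_k(Y_k-Y_{k-1}-\alpha_kP_{k-1}-\gamma_k)$, where $S_0=C^{-1}$ and
\[
S_k=S_{k-1}+\beta_k^\top(\Delta\bQ)^{-1}\beta_k,\qquad\Sigma_k=S_k^{-1},\qquad\Lambda_k=\Sigma_k\beta_k^\top(\Delta\bQ)^{-1}.
\]
Insider $i$ earns $\E\sum_k(v-P_k)^\top\theta_k^i$. The profile is an equilibrium if she cannot gain by using other square-integrable orders based on $s^i$ and past order flows.

\section{Main results}\label{sec:main}

Throughout this section, $n\ge2$, $N\ge2$, and $C,D\in\PD$.

\begin{theorem}[One-factor liquidity]\label{thm:one}
Let $Q\in\cQ$ and $\bQ\in\PD$, and let $q$ be a scalar process.
\begin{enumerate}
\item[(i)] Suppose that $Q_t=q_t\bQ$ on $[0,t_0]$ for some $t_0>0$. If a symmetric linear equilibrium exists, then $C\bQ D=D\bQ C$.
\item[(ii)] Suppose that $Q_t=q_t\bQ$ on $[0,T]$ and $C\bQ D=D\bQ C$. Then there is exactly one symmetric linear equilibrium, up to null sets. It is given by Proposition~\ref{prop:diag}.
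\end{enumerate}
\end{theorem}

The obstruction in (i) is local: the interval may be arbitrarily short, and later liquidity is irrelevant. The next theorem covers arbitrary elements of $\cQ$.

\begin{theorem}[General stochastic liquidity]\label{thm:generic}
The set of $Q\in\cQ$ that admit a symmetric linear equilibrium is nowhere dense in $\cQ$. Moreover, its closure contains no $Q$ that equals a constant $\bQ$ on an initial interval with $C\bQ D\ne D\bQ C$.
\end{theorem}

\begin{theorem}[Frequent auctions]\label{thm:disc}
If $C\bQ D\neq D\bQ C$, there is $K_0$ such that for every $K\ge K_0$ the game with $K$ auctions has no symmetric linear equilibrium.
\end{theorem}

Theorems~\ref{thm:one} and~\ref{thm:generic} are proved in appendix~\ref{app:cont}, and Theorem~\ref{thm:disc} in appendix~\ref{app:disc}.

\section{The equilibrium system}\label{sec:system}

Multiply values, signals, and prices by $D^{-1/2}$, and orders by $D^{1/2}$. Profits do not change, and the data become $D^{-1/2}CD^{-1/2}$, $I$, and $D^{1/2}QD^{1/2}$. \emph{Unless stated otherwise, we assume from now on that $D=I$}, with the ellipticity constants adjusted. Condition \eqref{eq:comm} then reads $[C,\bQ]=0$.

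\subsection{Characterization}
For a symmetric linear profile, let $R$ be the continuous version of
\begin{equation}\label{eq:R}
R_t=\E_t\int_t^T\big(b\beta_r(\Sigma_r+I)-a\beta_r^\top\Sigma_r\big)\,dr .
\end{equation}

\begin{proposition}\label{prop:char}
Let $Q\in\cQ$. A symmetric linear profile is an equilibrium if and only if, a.e., $\alpha=0$, $\gamma=0$, and
\begin{equation}\label{eq:sys}
\Lambda_t\in\PD,\qquad\Lambda_t^{-1}\Sigma_t=R_t .
\end{equation}
\end{proposition}

Assume \eqref{eq:sys}. Market depth is $M=RS$, which equals $\Lambda^{-1}$ a.e. Put
\[
H=\Sigma M\Sigma=\Sigma R,\qquad G=\Sigma Q\Sigma,\qquad F=\Sigma\beta .
\]
Since $\beta=Q\Lambda S$, we have $F=GH^{-1}$. Since $\dot\Sigma=-\Lambda Q\Lambda$, we have $\dot\Sigma R=-\Sigma F^\top$. Hence
\begin{equation}\label{eq:H}
dS=H^{-1}GH^{-1}dt,\qquad dH=-b\,(F+F\Sigma+\Sigma F^\top)\,dt+d(\text{local martingale}).
\end{equation}
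The process $H$ is symmetric, so its drift is symmetric. Therefore
\begin{equation}\label{eq:GH}
F=F^\top,\quad\text{that is,}\quad[G,H]=0\qquad\text{a.e.}
\end{equation}
This constraint comes on top of the forward and backward equations, so the system is overdetermined.

\subsection{A priori bounds}
\begin{proposition}\label{prop:bounds}
If a symmetric linear profile satisfies \eqref{eq:sys}, then a.s., for all $t<T$,
\[
|R_t|\le c\sqrt{T-t},\qquad|R_t^{-1}|\le c/\sqrt{T-t},
\]
where $c$ depends only on $n$, $N$, $C$, and the ellipticity constants.
\end{proposition}

Because $\dot S=R^{-1}QR^{-\top}$, it follows that $S$, $\Sigma$, $H$, and $H^{-1}$ are bounded on $[0,T']$ for each $T'<T$. The bounds are uniform over $Q\in\cQ$ and over all equilibria. Both propositions are proved in appendix~\ref{app:sys}.

\subsection{Rigidity}
The next result is the core of the paper. It allows a general filtration and jumps, because we shall apply it to weak limits.

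\begin{proposition}\label{prop:rigid}
Let $\bQ\in\PD$ and $t_0<t_1$. On a filtered space satisfying the usual conditions, let $S$ and $H$ be adapted $\PD$-valued processes on $[t_0,t_1]$, bounded and with bounded inverses. Let $S$ be continuous and $H$ c\`adl\`ag, and let $q$ be a progressive scalar process bounded above and away from zero. Put $\Sigma=S^{-1}$, $G=\Sigma\bQ\Sigma$, and $F=GH^{-1}$. Suppose that
\[
dS=qH^{-1}GH^{-1}dt\quad\text{and}\quad H+b\int q\,(F+F\Sigma+\Sigma F^\top)\,dt\ \text{ is a martingale}.
\]
Then a.s.\ $[\Sigma_t,\bQ]=0$ for all $t\in[t_0,t_1]$.
\end{proposition}

The proof, in appendix~\ref{app:rigid}, has three steps. Differentiating \eqref{eq:GH} shows that eigenvalues of $H$ coupled through $\Sigma$ have bounded ratios. On a coupled block, randomness can then only change the scale of $H$, so the dynamics reduce to an analytic ordinary differential equation. Finally, the analytic continuation of a non-commuting solution drives one of the bounded ratios to zero.

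\section{Verification and examples}\label{sec:ex}

\subsection{Common eigenbasis}
For $x>0$, put
\[
\Psi(x)=\int_x^\infty z^{2-4b}e^{-2bz}dz,\qquad p(x)=-\frac{\Psi(x)}{\Psi'(x)}=\int_0^\infty(1+z/x)^{2-4b}e^{-2bz}dz .
\]

\begin{proposition}\label{prop:diag}
Let $Q\in\cQ$. Suppose that $C$ and all $Q_t$ are diagonal in one fixed orthonormal basis. Then there is a symmetric linear equilibrium that is diagonal in this basis. In a coordinate with noise variance $\sigma_t^2$, it is given by
\begin{equation}\label{eq:explicit}
\Psi(S_t)=\Psi(S_0)\exp\Big(-\int_0^t\frac{\sigma_r^2}{\nu_r^2}\,dr\Big),\qquad\beta_t=\frac{\sigma_t^2\sqrt{p(S_t)}}{\nu_t},
\end{equation}
where $\nu$ is a positive process, comparable to $\sqrt{T-t}$, that solves $\nu_t=\E_t\int_t^T\sigma_r^2/(2\nu_r)\,dr$.
\end{proposition}

The proof is in appendix~\ref{app:cont}. The equation for $\nu$ is the monopolist's equation from \cite{cdf,emz}, and the exponential in \eqref{eq:explicit} is the fraction of variance that a monopolist has not yet revealed. In the language of \cite{env}, competing insiders liquidate the inventory $\Psi(1/\Sigma)$ on the schedule that a monopolist uses for $\Sigma$.

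\subsection{Back, Cao, and Willard 2000}
For constant $\sigma$, we have $\nu_t^2=\sigma^2(T-t)$ and $\Psi(S_t)=(1-t/T)\Psi(S_0)$. This is the equilibrium of \cite{bcw}. Now put two such markets side by side, with
\[
C=I,\qquad D=\begin{pmatrix}d_1&0\\0&d_2\end{pmatrix},\qquad\bQ=\begin{pmatrix}1&\varrho\\\varrho&1\end{pmatrix},\qquad d_1\ne d_2,\quad|\varrho|<1,
\]
in the original coordinates. By Theorem~\ref{thm:one}, a symmetric linear equilibrium exists only for $\varrho=0$. Any correlation between the two noise flows destroys it.

\subsection{Foster and Viswanathan 1996}
Under \eqref{eq:comm}, the game with $K$ auctions splits into $n$ independent one-asset games. By \cite[Theorem 2.3]{cl}, a one-asset game with nondegenerate exchangeable Gaussian signals has a symmetric linear equilibrium for every $K$. The direct sum of these is an equilibrium, since in each market the other markets supply only independent randomization. Together with Theorem~\ref{thm:disc}, this shows that \eqref{eq:comm} is exactly the condition for existence at all frequencies.

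\subsection{Exceptional liquidity}
The one-factor hypothesis in Theorem~\ref{thm:one}(i) cannot simply be dropped. Take any $A\in\PD$, define $x_t$ by $\Psi(1+x_t)=(1-t/T)\Psi(1)$, and put
\[
S_t=C^{-1}+x_tI,\qquad H_t=e^{-bx_t}S_t^{-b}AS_t^{-b},\qquad Q_t=\dot x_tS_tH_t^2S_t,\qquad\beta_t=\dot x_tS_tH_t .
\]
Then $Q$ is bounded and uniformly elliptic, and \eqref{eq:H} holds with $F=\dot xH$. Also $|\beta_t|\le c(T-t)^{-1/2}$ and $S_tH_t\to0$ as $t\uparrow T$. So \eqref{eq:sys} holds, and $\beta$ is an equilibrium. As $A$ varies, $Q_0$ takes every value in $\PD$.

\section{Economic interpretation}
Before normalization, the drift of $H$ is $-b(FD+F\Sigma+\Sigma F^\top)$. For a monopolist $D=0$, so this drift is always symmetric. Competing insiders also trade on the differences between their signals. These trades cancel in the order flow and teach the market maker nothing. However, each insider takes them into account when she weighs the effect of today's order on her future trades. They produce the term $FD$, which pushes price impact away from symmetry.

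Asymmetric impact can be exploited by moving two prices around a loop. The gain is proportional to the enclosed area and to the number of turns. The cost, which arises because rivals trade against the displaced price, does not grow with the number of turns. Limiting the number of auctions limits the number of turns, which is why the failure appears at high frequency.

\section{Conclusion}
With competing insiders and one-factor liquidity, the multi-asset Kyle model has a symmetric linear equilibrium exactly when it splits into one-asset markets. For general bounded, uniformly elliptic liquidity, such equilibria are exceptional. A general theory of cross-impact under competition therefore needs trading frictions or a larger class of strategies. Whether asymmetric, randomized, or nonlinear equilibria exist in continuous time is not settled here. Our results also say nothing about the monopolist's martingale hypothesis in \cite{env}.

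\appendix

\section{Proofs for the equilibrium system}\label{app:sys}

We drop the index $i$. Given $\sF_T^W$, all on-path variables are Gaussian, and $v-P_r$ and $s-P_r$ are independent of $(\xi_t)_{t\le r}$. For $t\le r<T$,
\begin{equation}\label{eq:cov}
\E\big[(v-P_r)(s-P_t)^\top\,\big|\,\sF_T^W\big]=\Sigma_r,\qquad\E\big[(s-P_r)(s-P_t)^\top\,\big|\,\sF_T^W\big]=\Sigma_r+I .
\end{equation}

\subsection{Necessity in Proposition~\ref{prop:char}}
Call an $\sF^i$-progressive, locally square-integrable $u$ a \emph{test deviation} if $\E[|\delta_t|^2\mid\sF_T^W]$ is bounded and $\E[|u_t|^2\mid\sF_T^W]^{1/2}\in L^1(dt\otimes\mathbb P)$. Then $\varepsilon u$ is admissible for every real $\varepsilon$, and $J(\varepsilon u)$ is quadratic in $\varepsilon$. In an equilibrium, therefore,
\begin{equation}\label{eq:var}
\E\int_0^T\big((v-P)^\top u-\delta^\top\theta\big)\,dt=0,\qquad\E\int_0^T\delta^\top u\,dt\ge0 .
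\end{equation}
Since $\int_0^T\Lambda Q\Lambda^\top dt\le C$, the integral $\int_0^T|\Lambda|^2dt$ is bounded. So every $\sF^i$-progressive $y$ with $|y|\le c(1+|s-P|)$ defines a test deviation through \eqref{eq:delta}.

\emph{Step 1: $\Lambda$ is invertible.} Let $\Pi_t$ be the orthogonal projection onto $\ker\Lambda_t$, and take $y=\Pi(s-P)$. Then $\delta=0$, and \eqref{eq:var} gives $\E\int\tr(\Pi\Sigma)\,dt=0$. Hence $\Pi=0$ a.e.

\emph{Step 2: $\alpha=0$ and $\gamma=0$.} Put $\eta=\alpha P+\gamma$. For bounded $\sF^{\xi,W}$-progressive $y$, the first relation in \eqref{eq:var} becomes
\[
\E\int_0^Ty_t^\top\Lambda_t^\top\int_t^T\eta_r\,dr\,dt=0 .
\]
By Step 1, $\E[\int_t^T\eta\,dr\mid\sF_t^{\xi,W}]=0$ for almost every $t$, and hence for every $t$. Thus $\int\eta\,dr$ is a continuous martingale of finite variation, and $\eta=0$ a.e. Given $\sF^W_T$, the covariance $\int_0^t\Lambda Q\Lambda^\top dr$ of $P_t$ is nondegenerate for $t>0$. The claim follows.

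\emph{Step 3: the first-order condition.} Take $y=\Upsilon(s-P)$, with $\Upsilon$ a bounded $\sF^W$-progressive matrix. Then $u=y+a\beta\delta$. By Fubini's theorem and \eqref{eq:cov}, the first relation in \eqref{eq:var} becomes
\[
\E\int_0^T\tr\big(\Upsilon_t^\top(\Sigma_t-\Lambda_t^\top R_t)\big)\,dt=0 .
\]
Hence the process $M=RS$, which is continuous on $[0,T)$, equals $\Lambda^{-\top}$ a.e. In particular, $u=M^\top\dot\delta+a\beta\delta$.

\emph{Step 4: $M$ is symmetric.} Fix $t<t+\varepsilon<T$, $m>0$, vectors $z,z'$, and an event $A\in\sF_t^W$ on which $|M_t|+|S_t|<m$. Let
\[
\tau=(t+\varepsilon)\wedge\inf\{r\ge t:|M_r|+|S_r|\ge m\}.
\]
Let $\delta$ vanish before $t$, be constant after $\tau$, and on $[t,\tau]$ equal
\[
\delta_r=1_A\,\omega^{-1/2}\big((\cos\omega(r-t)-1)\,z+\sin\omega(r-t)\,z'\big).
\]
Here $y=M^\top\dot\delta$ is bounded. Let $\omega\to\infty$ in the second relation of \eqref{eq:var}. The term $\E\int\delta^\top\beta\delta\,dr$ vanishes, and the Riemann--Lebesgue lemma gives $\E[1_A\int_t^\tau z^\top(M^\top-M)z'\,dr]\ge0$. Replacing $z'$ by $-z'$ gives equality. Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. As $A$ and $m$ are arbitrary, $M_t=M_t^\top$.

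\emph{Step 5: $M$ is positive.} Take instead $\delta_r=1_A(r-t)z/\varepsilon$ on $[t,\tau]$, and $u=0$ outside this interval. After $\tau$ we have $\dot\delta=-a\Sigma\dot S\delta$, so
\[
\tfrac{d}{dr}(\delta^\top S\delta)=(1-2a)\,\delta^\top\dot S\delta\le0 .
\]
Thus $\delta$ is bounded, and $u$ is a test deviation. Letting $\varepsilon\downarrow0$ in \eqref{eq:var} gives $\E[1_Az^\top M_tz]\ge0$. With Steps 3 and 4, this proves \eqref{eq:sys}.\qed

\subsection{Proof of Proposition~\ref{prop:bounds}}
Fix $t<T$ and work conditionally on $\sF_t^W$. For $r\ge t$, put $x_r=\tr(S_r-S_t)$ and $\rho_r=(\det R_r)^{1/n}$. Let $\Phi$ solve $\dot\Phi=b\dot S(\frac12I+\Sigma)\Phi$ with $\Phi_t=I$.

By \eqref{eq:H} and \eqref{eq:GH}, $H\dot S=\dot SH=F$. Hence $\Phi^\top H\Phi$ is a positive semidefinite local martingale, and so a supermartingale in the Loewner order. Since $\det^{1/n}$ is concave and increasing,
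\[
\Theta_r=\big(\det S_t\,\det(\Phi_r^\top H_r\Phi_r)\big)^{1/n}
\]
is a nonnegative supermartingale, with $\Theta_t=\rho_t$. Liouville's formula gives $(\det\Phi_r)^2=e^{bx_r}\det(\Sigma_tS_r)^{2b}$. Also $1\le\det(\Sigma_tS_r)^{1/n}\le1+|C|x_r$. With $\kappa=b/(2n)$, it follows that
\[
\rho_r=\Theta_r\,e^{-bx_r/n}\det(\Sigma_tS_r)^{(1-2b)/n}\le c\,\Theta_re^{-\kappa x_r}.
\]
The arithmetic--geometric mean inequality, applied to $\dot S=R^{-1}QR^{-\top}$, gives $\rho^{-2}\le c\dot x$. So $\Theta^{-2}\le c\dot xe^{-2\kappa x}$, and the integral of $\Theta^{-2}$ over $[r,T]$ is at most $ce^{-2\kappa x_r}$. Apply $\E_r$ and Jensen's inequality to obtain
\begin{equation}\label{eq:Theta}
\sqrt{T-r}\le c\,\Theta_re^{-\kappa x_r}.
\end{equation}
At $r=t$, this says $\rho_t\ge c^{-1}\sqrt{T-t}$.

The process $\Theta e^{-\kappa x}+\kappa\int\Theta e^{-\kappa x}\dot x\,dr$ is a nonnegative local supermartingale. So \eqref{eq:Theta} gives $\E_t\int_t^T\dot x_r\sqrt{T-r}\,dr\le c\rho_t$. Since $|\beta|^2\le c\dot x$, the Cauchy--Schwarz inequality yields
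\[
|R_t|\le c\,\E_t\int_t^T|\beta_r|\,dr\le c\,(T-t)^{1/4}\rho_t^{1/2}\le c\,(T-t)^{1/4}|R_t|^{1/2}.
\]
This is the bound on $R_t$. Together with the lower bound on $\det R_t$, it gives the bound on $R_t^{-1}$. By continuity, both hold for all $t<T$ simultaneously.\qed

\subsection{Sufficiency in Proposition~\ref{prop:char}}
Put $\zeta=(\Sigma+I)^{-1}(s-P)$. By \eqref{eq:cov} and Gaussian projection, $\zeta$ is an $\sF^i$-martingale, and
\[
e_t:=\E[v-P_t\mid\sF^i_t]=\Sigma_t\zeta_t,\qquad\theta=b\beta(\Sigma+I)\zeta .
\]
Moreover $\sup_t|\zeta_t|\in L^2$, and $\zeta$ has zero covariation with $W$. By \eqref{eq:R}, the process $Me=R\zeta$ has drift $a\beta^\top e-\theta$. The process $M=RS$ has drift $a(\beta+\beta^\top)-bSFS$. By \eqref{eq:GH}, $F$ is positive definite.

Let $u$ be admissible. Conditioning on $\sF^i_t$ gives
\[
J(u)-J(0)=\E\int_0^Tk\,dt,\qquad k:=e^\top u-\delta^\top\theta-\delta^\top u\in L^1(dt\otimes\mathbb P).
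\]
Since $u=M\dot\delta+a\beta\delta$, the product rule gives
\[
k\,dt=d\big(\delta^\top Me-\tfrac12\delta^\top M\delta\big)-\tfrac b2\,\delta^\top SFS\delta\,dt+d(\text{local martingale}).
\]
Now $\delta^\top Me-\frac12\delta^\top M\delta\le\frac12e^\top Me=\frac12\zeta^\top H\zeta$. For localizing times $\tau_m<T$ increasing to $T$, Proposition~\ref{prop:bounds} gives
\[
\E\int_0^{\tau_m}k\,dt\le c\,\E\big[\sqrt{T-\tau_m}\,\sup_t|\zeta_t|^2\big]\to0 .
\]
Hence $J(u)\le J(0)$.\qed

\section{Proof of rigidity}\label{app:rigid}

In this appendix, $G=\Sigma\bQ\Sigma$ and $\Xi=F+F\Sigma+\Sigma F$. Note that $[\Sigma,G]=\Sigma[\Sigma,\bQ]\Sigma$.

\subsection{The differentiated constraint}
If $[G,H]=0$ and $\dot S=H^{-1}GH^{-1}$, then $\dot G=-(F^2\Sigma+\Sigma F^2)$. If also $H$ has drift $-b\Xi$, up to a multiple of $H$, then differentiating $[G,H]=0$ gives
\begin{equation}\label{eq:star}
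[F^2\Sigma+\Sigma F^2,H]+b\,[G,F\Sigma+\Sigma F]=0 .
\end{equation}

\begin{lemma}\label{lem:edge}
Let $\Sigma,G,H\in\PD$ satisfy $[G,H]=0$ and \eqref{eq:star}, with $F=GH^{-1}$. Let $g_i,h_i,f_i$ be the eigenvalues of $G,H,F$ in a joint orthonormal eigenbasis. If $\Sigma_{ij}\ne0$ and $r=f_i/f_j$, then
\begin{equation}\label{eq:edge}
\frac{h_i}{h_j}=\phi(r):=\frac{r^2-br+a}{ar^2-br+1},\qquad\frac{g_i}{g_j}=r\phi(r).
\end{equation}
On $(0,\infty)$, the function $\phi$ is bounded above and away from zero, $\phi(1)=1$, and
\begin{equation}\label{eq:phi}
-1<r\phi'(r)/\phi(r)\le b/a\le1 .
\end{equation}
The value $b/a$ is attained only at $r=1$.
\end{lemma}

\begin{proof}
The $(i,j)$ entry of \eqref{eq:star} gives $(f_i^2+f_j^2)(h_i-h_j)=b(f_i+f_j)(g_i-g_j)$. Substituting $g=fh$ gives \eqref{eq:edge}. Both quadratics in $\phi$ are positive, because $b^2<4a$, and the bounds on $\phi$ follow. With $m=r+1/r\ge2$, differentiation gives
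\[
\frac{r\phi'(r)}{\phi(r)}=\frac{b(4-2b-bm)}{am^2-b(1+a)m+2b^2}.
\]
As $m$ increases from $2$, the numerator decreases from $4ab$ and the denominator increases from $4a^2$. Their sum is $am^2-2bm+4b>0$. This proves \eqref{eq:phi}.
\end{proof}

\subsection{The deterministic case}
\begin{lemma}\label{lem:ode}
Let $S,H$ be $\PD$-valued $C^1$ functions on an open interval, with $[G,H]=0$ and
\begin{equation}\label{eq:ode}
\dot S=H^{-1}GH^{-1},\qquad\dot H=-b\,\Xi+\mu H
\end{equation}
for some scalar function $\mu$. Then $[\Sigma,\bQ]=0$ on the interval.
\end{lemma}

\begin{proof}
Take a counterexample of minimal dimension.

\emph{Step 1: analytic continuation.} The form of \eqref{eq:ode} is preserved if we divide $H$ by $\eta=\tr H$ and use the clock $\int\eta^{-2}dt$. So assume $\tr H=1$, which forces $\mu=b\tr\Xi$. Writing $F=\frac12(GH^{-1}+H^{-1}G)$ turns \eqref{eq:ode} into an autonomous analytic equation on $\PD\times\PD$. Extend the solution forward to its maximal interval. By analyticity, $[G,H]=0$ and $\tr H=1$ persist.

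By Rellich's theorem \cite[Chapter II, \S6]{kato}, an analytic family of symmetric matrices on an interval has an analytic orthonormal eigenbasis. Apply it to $G$, and then to $H$ on each group of identical eigenvalue functions of $G$. This gives an analytic joint eigenbasis.

Join $i$ and $j$ by an edge if $\Sigma_{ij}\not\equiv0$ or $(g_i,h_i)\equiv(g_j,h_j)$. Along every edge, \eqref{eq:edge} holds at all times. In the first case this follows from Lemma~\ref{lem:edge} and analyticity. In the second case $r\equiv1$.

\emph{Step 2: the graph is connected.} Let $\Pi$ project onto the span of a component. It commutes with $\Sigma$, $G$, and $H$, hence with $\dot G$ and $\dot H$. Therefore $\dot\Pi$ commutes with $G$ and $H$. Off a discrete set of times, $\Pi$ is a sum of joint eigenprojections of $G$ and $H$, so $\dot\Pi$ commutes with $\Pi$. Since $\dot\Pi=\Pi\dot\Pi+\dot\Pi\Pi$, we get $\dot\Pi=0$.

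Also $\Pi$ commutes with $\bQ=SGS$. So \eqref{eq:ode} restricts to the span of each component, and one of these restrictions is a counterexample. By minimality, there is only one component.

\emph{Step 3: long-time behavior.} By Step 2 and \eqref{eq:edge}, all ratios $h_i/h_j$ are bounded. So $H$ stays in a compact subset of $\PD$. As $S$ is increasing with bounded derivative, the solution exists for all later times. Since $H\le I$, we have $\dot S\ge G\ge c^{-1}\Sigma^2$. Thus $\dot\Sigma\le-c^{-1}\Sigma^4$, and $\Sigma\to0$.

\emph{Step 4: contradiction.} At some time $t_*$ we have $[\Sigma,G]\ne0$. So there is an edge $(i,j)$ with $g_i(t_*)>g_j(t_*)$. By \eqref{eq:edge} and \eqref{eq:phi}, $r=f_i/f_j$ exceeds $1$ at $t_*$. Put $w_i=g_i/h_i^2$. The diagonal entries of $\dot G$ and $\dot H$ give
\begin{equation}\label{eq:eig}
\tfrac{d}{dt}\log g_i=-2w_i\Sigma_{ii},\qquad\tfrac{d}{dt}\log h_i=-bw_i(1+2\Sigma_{ii})+\mu .
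\end{equation}
Let $\psi(r)=a\log\phi(r)-b\log r$, which equals $\log(h_i/h_j)-b\log(g_i/g_j)$. Then
\[
\tfrac{d}{dt}\psi(r)=-b(w_i-w_j),\qquad w_i/w_j=r/\phi(r).
\]
By Lemma~\ref{lem:edge}, $\psi$ is strictly decreasing, while $r/\phi(r)$ is strictly increasing and equals $1$ at $r=1$. So $r$ increases in time as long as $r>1$. Hence $w_i\ge(1+\varepsilon)w_j$ after $t_*$, for some $\varepsilon>0$.

Since $\Sigma\to0$, \eqref{eq:eig} now gives $\frac{d}{dt}\log(h_i/h_j)\le-c^{-1}w_i$ for large $t$. Since $g_i\to0$, it also gives $\int^\infty w_i\,dt=\infty$. So $h_i/h_j\to0$, although $\phi$ is bounded away from zero.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rigid}}
The drift of $H$ is symmetric, so $[G,H]=0$ a.e. The process $G$ is absolutely continuous, and the drift of $[G,H]$ must vanish. This gives \eqref{eq:star} a.e. By right-continuity, a.s.\ both identities hold for all $t<t_1$.

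\emph{Step 1: localization.} Let $\mathcal K$ be the closure of the union of the supports of the laws of $\Sigma_t$, for rational $t\in(t_0,t_1)$. A.s.\ the whole path of $\Sigma$ lies in $\mathcal K$. Suppose that some point of $\mathcal K$ does not commute with $\bQ$.

For a matrix $\Sigma$, let $g_1<\dots<g_m$ be the distinct eigenvalues of $G$, with eigenprojections $\Pi_k$. Put $\Sigma_{kl}=\Pi_k\Sigma\Pi_l$, and join $k\ne l$ if $\Sigma_{kl}\ne0$. Among the non-commuting points of $\mathcal K$, choose $\Sigma^*$ that maximizes first $m$ and then the number of edges. Its graph has at least one edge.

Under small perturbations, distinct eigenvalues do not merge and nonzero blocks do not vanish. So there is an open ball $\mathcal O$ around $\Sigma^*$ such that $m$ and the graph are constant on $\mathcal K\cap\mathcal O$. On this set, $g_k$ and $\Pi_k$ are restrictions of smooth functions of $\Sigma$.

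\emph{Step 2: $\Sigma$ determines $H$ up to scale on a component.} Consider times $t<t_1$ with $\Sigma_t\in\mathcal O$. Let $H_k$ and $F_k$ be the restrictions of $H$ and $F$ to the range of $\Pi_k$. Differentiating $G\Pi_k=g_k\Pi_k$ gives $\Pi_k\dot G\Pi_k=\dot g_k\Pi_k$. Thus $F_k^2\Sigma_{kk}+\Sigma_{kk}F_k^2$ is a multiple of the identity. By uniqueness for this Lyapunov equation, $\Sigma_{kk}$ is a multiple of $F_k^{-2}=g_k^{-2}H_k^2$. Hence
\[
H_k=\lambda_k\Sigma_{kk}^{1/2}
\]
for positive scalars $\lambda_k$. By right-continuity, this holds at all the times considered.

By \eqref{eq:phi}, there is a smooth function $\chi$ with $\chi(r\phi(r))=\phi(r)$. Along an edge, Lemma~\ref{lem:edge} gives $H_k\Sigma_{kl}=\chi(g_k/g_l)\Sigma_{kl}H_l$. Taking norms shows that $\lambda_k/\lambda_l$ is a smooth function of $\Sigma$. Let $\Pi$ be the sum of the $\Pi_k$ over a component that contains an edge. Then
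\begin{equation}\label{eq:X}
\Pi H=\eta X,\qquad\eta=\tr(\Pi H),
\end{equation}
where $X$ is a smooth function of $\Sigma$.

\emph{Step 3: reduction to Lemma~\ref{lem:ode}.} Take a smaller concentric open ball, and $t<t_1$ such that $\Sigma_t$ lies in it with positive probability. Work on this event and on $[t,\tau]$, where $\tau>t$ is the exit time from the smaller ball, capped at $(t+t_1)/2$.

The projection $\Pi$ commutes with $\Sigma$ and $F$, hence with $\dot G$. It is also a spectral projection of $G$. As in Step 2 of Lemma~\ref{lem:ode}, it is therefore constant on $[t,\tau]$ and commutes with $\bQ$. Restrict all matrices to its range.

The process $X$ is absolutely continuous, and $\eta$ has drift $-bq\tr\Xi$. Let $\Xi_X=\eta\,\Xi$ be the value of $\Xi$ with $X$ in place of $H$. Comparing drifts in \eqref{eq:X} gives
\[
\dot S=\frac q{\eta^2}\,X^{-1}GX^{-1},\qquad\dot X=\frac q{\eta^2}\big(-b\,\Xi_X+b\tr(\Xi_X)X\big).
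\]
On almost every path, $(S,X)$ thus solves \eqref{eq:ode} in the clock $\int q\eta^{-2}dt$, and $[G,X]=0$. But $[\Sigma,G]\neq0$, because the component contains an edge. This contradicts Lemma~\ref{lem:ode}.\qed

\section{Proofs of the continuous-time theorems}\label{app:cont}

\subsection{Proof of Proposition~\ref{prop:diag}}
By Proposition~\ref{prop:char}, it suffices to solve \eqref{eq:sys} in one coordinate. For $\varepsilon>0$, let $\nu^\varepsilon$ solve the Lipschitz backward equation
\[
\nu_t^\varepsilon=\varepsilon+\E_t\int_t^T\frac{\sigma_r^2}{2(\nu_r^\varepsilon\vee\varepsilon)}\,dr .
\]
The comparison theorem \cite{ekpq} shows that $\nu_t^\varepsilon$ lies between the functions $\sqrt{\varepsilon^2+q_\pm(T-t)}$. So the truncation is inactive, and a second comparison shows that $\nu^\varepsilon$ decreases as $\varepsilon\downarrow0$. By dominated convergence, the limit $\nu$ has the stated properties.

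The function $p$ is nonincreasing, is at least $1/(2b)$, and satisfies
\[
p'(x)=-1+\big(2b-(2-4b)/x\big)p(x).
\]
Suppose that $\beta=QR^{-1}$, $\dot S=QR^{-2}$, and $\nu=R\,p(S)^{1/2}$, where all quantities commute. The product rule then gives
\begin{equation}\label{eq:equiv}
R\text{ has drift }(a-b)\beta\Sigma-b\beta\quad\Longleftrightarrow\quad\nu\text{ has drift }-\tfrac12Q\nu^{-1}.
\end{equation}
Define $S$ and $\beta$ by \eqref{eq:explicit}, and put $R=\nu/\sqrt{p(S)}$. The three relations above hold with $Q=\sigma^2$. Also $R_t\le c\sqrt{T-t}$ and $\beta_t\le c/\sqrt{T-t}$. So \eqref{eq:equiv} shows that $R$ satisfies \eqref{eq:R}. Finally $\Lambda=\Sigma/R>0$, which is \eqref{eq:sys}.\qed

\subsection{Proof of Theorem~\ref{thm:one}}
(i) We may assume $t_0<T$. By Propositions~\ref{prop:char} and~\ref{prop:bounds} and by \eqref{eq:H}, Proposition~\ref{prop:rigid} applies on $[0,t_0]$. At $t=0$ it gives $[C,\bQ]=0$.

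(ii) Existence follows from Proposition~\ref{prop:diag}. For uniqueness, consider any equilibrium. By Proposition~\ref{prop:rigid}, $\Sigma_t$ commutes with $\bQ$ for all $t<T$. So do $\dot S$, $G=q\Sigma^2\bQ$, and $H=(G\dot S^{-1})^{1/2}$. As $H$ commutes with $G$ and $\bQ$, it commutes with $\Sigma$.

Thus all these matrices commute at almost every time, and \eqref{eq:equiv} applies. The $\PD$-valued process $\nu=R\,p(S)^{1/2}$ commutes with $\bQ$, has drift $-\frac12Q\nu^{-1}$, and satisfies $|\nu_t|\le c\sqrt{T-t}$.

Let $\tilde\nu$ come from a second equilibrium. On each eigenspace of $\bQ$,
\[
\tr\big((\nu-\tilde\nu)(\nu^{-1}-\tilde\nu^{-1})\big)=-\tr\big((\nu-\tilde\nu)\nu^{-1}(\nu-\tilde\nu)\tilde\nu^{-1}\big)\le0 .
\]
So $|\nu-\tilde\nu|^2$ is a bounded submartingale that tends to zero, and $\nu=\tilde\nu$. The locally Lipschitz equation $\dot S=Q\nu^{-2}p(S)$ now determines $S$, and hence $R$ and $\beta$.\qed

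\subsection{Proof of Theorem~\ref{thm:generic}}
\emph{Step 1: passing to the limit.} Let $Q\in\cQ$ be deterministic on $[0,T']$, with $T'<T$. Suppose that $Q^m\to Q$ and that each $Q^m$ admits an equilibrium. Stop all processes at $T'$. By Proposition~\ref{prop:bounds}, the processes $S^m$ and the drift parts of $H^m$ are uniformly Lipschitz. The martingale parts of $H^m$ are uniformly bounded.

Uniformly bounded martingales are tight for the topology of convergence in Lebesgue measure on c\`adl\`ag paths \cite{mz}. Pass to a subsequence and use Skorokhod's representation. Then the two Lipschitz components converge uniformly, and the martingale parts converge a.s.\ at almost every time. By boundedness and right-continuity, the limit of the martingale parts is a martingale in the usual filtration generated by the three limits.

Replacing $Q^m$ by $Q$ in the integrals in \eqref{eq:H} causes an $L^1$ error of at most $c\,\E\int_0^T|Q^m-Q|\,dt$. So the limit $(S,H)$ satisfies \eqref{eq:H} for $Q$ on $[0,T']$, with the same bounds and with $S_0=C^{-1}$.

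By Proposition~\ref{prop:rigid}, if $Q$ is constant on an interval, then $\Sigma$ commutes with that constant on the closed interval. This proves the second assertion.

\emph{Step 2: a dense set of excluded processes.} Choose two matrices in the ellipticity band whose normalized versions $Q^{(1)},Q^{(2)}$ have simple spectra, and such that only scalar matrices commute with both. A generic pair will do. Given an element of $\cQ$ and $0<\varepsilon<T/3$, replace it by
\[
Q^{(2)}\text{ on }[0,\varepsilon),\qquad Q^{(1)}\text{ on }[\varepsilon,2\varepsilon),\qquad Q^{(2)}\text{ on }[2\varepsilon,3\varepsilon].
\]
This moves it by at most $c\varepsilon$. It suffices to show that the modified process is not a limit as in Step 1, with $T'=3\varepsilon$. Suppose that it is.

Then $\Sigma_\varepsilon$ and $\Sigma_{2\varepsilon}$ commute with both matrices, so they are scalar. On $[\varepsilon,2\varepsilon)$, the matrices $\Sigma$, $G$, and $\dot S$ are diagonal in the eigenbasis of $Q^{(1)}$. Hence so is $H=(G\dot S^{-1})^{1/2}$. In the same way, by right-continuity, $H_{2\varepsilon}$ commutes with $Q^{(2)}$. Therefore $H_{2\varepsilon-}=\E[H_{2\varepsilon}\mid\sF_{2\varepsilon-}]$ commutes with both matrices, and is scalar.

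On $[\varepsilon,2\varepsilon)$, let $S_i,h_i,q_i$ be the diagonal entries of $S,H,Q^{(1)}$. By \eqref{eq:H}, $\dot S_i=q_i/(S_ih_i)^2$, and $h_i$ has drift $-bh_i(1+2/S_i)\dot S_i$. So the processes $h_iS_i^{2b}e^{bS_i}$ are bounded martingales. They have the same limit at $2\varepsilon-$, so they all equal one process $\ell>0$. It follows that
\[
\Psi(S_i(\varepsilon))-\Psi(S_i(2\varepsilon))=q_i\int_\varepsilon^{2\varepsilon}\ell_t^{-2}\,dt .
\]
The left side does not depend on $i$, but the $q_i$ are distinct and $n\ge2$. This is a contradiction.\qed

\section{Proof of the discrete-time theorem}\label{app:disc}

Consider an equilibrium with $K\ge3$ auctions. No constant below depends on $K$ or on the equilibrium. Put
\[
w_k=\tr(S_k-S_{k-1}),\qquad x_k=w_1+\dots+w_k,\qquad\ell_k=\Delta|\Lambda_k|^2 .
\]
The filtering formulas and the inequality $\Delta\Lambda_k\bQ\Lambda_k^\top\le\Sigma_{k-1}-\Sigma_k$ give
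\begin{equation}\label{eq:facts}
\Lambda_k\beta_k=I-\Sigma_kS_{k-1},\qquad|\beta_k|^2\le c\Delta w_k,\qquad\textstyle\sum_k\ell_k\le c .
\end{equation}

\subsection{First-order conditions}
A deviation $u$ displaces the price by $\delta_k=\delta_{k-1}+\Lambda_ky_k$, where $y_k=u_k-(a\beta_k+b\alpha_k)\delta_{k-1}$ and $\delta_0=0$. As in \eqref{eq:var},
\[
\E\sum_k\big((v-P_k)^\top u_k-\delta_k^\top\theta_k\big)=0,\qquad\E\sum_k\delta_k^\top u_k\ge0 .
\]
Taking for $y_k$ the projection of $s-P_{k-1}$ onto $\ker\Lambda_k$ shows that $\Lambda_k$ is invertible. Then $\delta_k$ can be any square-integrable function of past order flows, which gives $\alpha_kP_{k-1}+\gamma_k=0$. For $k\ge2$, the vector $P_{k-1}$ is nondegenerate, so $\alpha_k=0$. The matrix $\alpha_1$ plays no further role, since $\delta_0=0$.

Now take $y_k=\Upsilon(s-P_{k-1})$ at a single date. With $M_k=\Lambda_k^{-\top}$, we obtain
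\begin{equation}\label{eq:Rk}
R_k:=M_k\Sigma_k=b\sum_{l\ge k}\beta_l(\Sigma_{l-1}+I)-a\sum_{l>k}\beta_l^\top\Sigma_l .
\end{equation}

\subsection{Second-order conditions}
Put $U_k=I-a\Lambda_k\beta_k=bI+a\Sigma_kS_{k-1}$. The eigenvalues of $\Sigma_kS_{k-1}$ lie in $(0,1]$, so $\det U_k\ge\det(\Sigma_kS_{k-1})>0$. We have $u_k=M_k^\top(\delta_k-U_k\delta_{k-1})$. Define symmetric matrices $A_k$ by
\[
z^\top A_kz=-2\inf\Big\{\sum_{l>k}\delta_l^\top u_l:\ \delta\text{ deterministic},\ \delta_k=z\Big\},\qquad A_K=0 .
\]
The choice $u_l=0$ gives $A_k\ge0$. The second-order condition, for paths vanishing before $k$, shows that the infimum is finite and that
\[
L_k:=M_k+M_k^\top-A_k\ge0 .
\]
For $k\ge2$, dynamic programming gives $z^\top A_{k-1}z=\sup_{z'}(2z'^\top M_k^\top U_kz-z'^\top L_kz')$. This is finite, and $M_k^\top U_k$ is invertible. Hence $L_k>0$, and
\begin{equation}\label{eq:ric}
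A_{k-1}=U_k^\top\tilde A_kU_k>0,\qquad\tilde A_k:=M_kL_k^{-1}M_k^\top .
\end{equation}

In particular, each $M_k$ has positive definite symmetric part $O$. Write $M_k=O^{1/2}(I+\Omega)O^{1/2}$ with $\Omega$ skew-symmetric. Then $\Lambda_kM_k$ is similar to the orthogonal matrix $(I-\Omega)^{-1}(I+\Omega)$, and $\det(I+\Omega)\ge1$. Therefore
\begin{equation}\label{eq:skew}
\tr(\Lambda_kM_k)\le n,\qquad\det M_k>0,\qquad\det A_k\le2^n\det M_k .
\end{equation}

For $k<K$, put $V_k=I-A_k^{1/2}\Lambda_kA_k^{1/2}$. Then
\[
I-V_kV_k^\top=A_k^{1/2}\Lambda_kL_k\Lambda_k^\top A_k^{1/2}\ge0,
\]
so $\|V_k\|\le1$. For $2\le k<K$, the right side equals $A_k^{1/2}\tilde A_k^{-1}A_k^{1/2}$. Hence
\begin{equation}\label{eq:det}
\det\tilde A_k\ge e^{|V_k|^2}\det A_k,\qquad2\le k<K .
\end{equation}

For $k\ge2$, put $\Gamma_k=A_{k-1}^{-1/2}U_k^\top M_kU_kA_{k-1}^{-1/2}$. By \eqref{eq:ric}, it is orthogonally similar to $\tilde A_k^{-1/2}M_k\tilde A_k^{-1/2}$. The Cauchy--Schwarz inequality gives $(z^\top M_kz')^2\le(z^\top\tilde A_kz)(z'^\top L_kz')$. Taking $z'=z$ shows that $L_k\le M_k+M_k^\top\le4\tilde A_k$, and then $\|\Gamma_k\|\le2$.

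For $2\le k<K$, the matrix $\Gamma_k$ is also orthogonally similar to
\begin{equation}\label{eq:Gamma}
(I-V_kV_k^\top)^{1/2}(I-V_k^\top)^{-1}(I-V_kV_k^\top)^{1/2}=I+V_k^\top+O(|V_k|^2).
\end{equation}
The error bound is uniform: use Taylor's formula if $\|V_k\|\le\frac12$, and $\|\Gamma_k\|\le2$ otherwise.

\subsection{Uniform bounds}
\emph{Step 1: a trace inequality.} Since $U_k^\top M_k=M_k-a\beta_k^\top$, \eqref{eq:Rk} gives
\[
b\beta_k(\Sigma_{k-1}+I)=M_k\Sigma_k-U_{k+1}^\top M_{k+1}\Sigma_{k+1},
\]
where the last term is absent for $k=K$. Multiply by $\Lambda_k$ on the left and by $S_k$ on the right, and take traces. The left side becomes $b\tr((S_k-S_{k-1})(\Sigma_{k-1}+I))\ge bw_k$. On the right, use \eqref{eq:skew} and $\Sigma_{k+1}S_k=U_{k+1}-b\Lambda_{k+1}\beta_{k+1}$. This gives $bw_K\le n$ and, for $k<K$,
\[
bw_k\le n-\tr\big((I-V_k)\Gamma_{k+1}\big)+b\tr\big(\Lambda_kU_{k+1}^\top M_{k+1}\Lambda_{k+1}\beta_{k+1}\big).
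\]
To estimate the last trace, note that
\[
|\Lambda_kU_{k+1}^\top M_{k+1}L_{k+1}^{-1/2}|^2=\tr(\Lambda_kA_k\Lambda_k^\top)\le2\tr\Lambda_k,\qquad|L_{k+1}^{1/2}\Lambda_{k+1}|^2\le2\tr\Lambda_{k+1}.
\]
By \eqref{eq:facts}, that trace is at most $c(\Delta|\Lambda_k||\Lambda_{k+1}|w_{k+1})^{1/2}\le\frac12w_{k+1}+c(\ell_k+\ell_{k+1})$. Thus
\begin{equation}\label{eq:w}
b\big(w_k-\tfrac12w_{k+1}\big)\le n-\tr\big((I-V_k)\Gamma_{k+1}\big)+c(\ell_k+\ell_{k+1}).
\end{equation}
The right side is bounded, so backward induction gives $w_k\le c$ for all $k$.

For $k\le K-2$, \eqref{eq:Gamma} gives
\[
n-\tr\big((I-V_k)\Gamma_{k+1}\big)\le\tr V_k-\tr V_{k+1}+c\big(|V_k|^2+|V_{k+1}|^2\big).
\]
Sum \eqref{eq:w} over $k\le m-2$, where $m\le K$. The traces telescope and the boundary terms are bounded, so
\begin{equation}\label{eq:x}
x_m\le c+c\,\mathcal V_m,\qquad\mathcal V_m:=\sum_{k=2}^{m-1}|V_k|^2 .
\end{equation}

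\emph{Step 2: decay of depth.} For $m\ge2$ we have $\det M_m\le2^n\det\tilde A_m$, because $\|\Gamma_m\|\le2$. Also $\prod_{k=2}^m(\det U_k)^{-2}\le\det(\Sigma_1S_m)^2\le c(1+x_m)^{2n}$. So \eqref{eq:ric}, \eqref{eq:skew}, and \eqref{eq:det} give
\begin{equation}\label{eq:decay}
\det M_m\le c\,(1+x_m)^{2n}e^{-\mathcal V_m}\det M_1 .
\end{equation}
Put $\rho_m=(\det R_m)^{1/n}$. Since $S_1$ is bounded, \eqref{eq:x} and \eqref{eq:decay} give $\rho_m\le c\rho_1e^{-\kappa x_m}$ for all $m\ge1$, with a constant $\kappa>0$.

\emph{Step 3: bounds on $R_1$.} We have $\det(S_m-S_{m-1})=\det(\Delta\bQ)/(\det R_m)^2$. By the arithmetic--geometric mean inequality, $\Delta\le c\rho_m^2w_m\le c\rho_1^2w_me^{-2\kappa x_m}$. Sum over $m\ge k$ and use $w_k\le c$. With $\tau_k=(K-k+1)\Delta$, this gives
\begin{equation}\label{eq:tau}
\sqrt{\tau_k}\le c\,\rho_1e^{-\kappa x_k}.
\end{equation}
The case $k=1$ gives $\rho_1\ge1/c$. By \eqref{eq:facts}, \eqref{eq:Rk}, and \eqref{eq:tau},
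\[
|R_1|\le c\sum_k\sqrt{\Delta w_k}\le c\Big(\sum_k\frac{\Delta}{\sqrt{\tau_k}}\Big)^{1/2}\Big(\sum_kw_k\sqrt{\tau_k}\Big)^{1/2}\le c\rho_1^{1/2}\le c|R_1|^{1/2}.
\]
So $R_1$ and $R_1^{-1}$ are bounded.

\subsection{Proof of Theorem~\ref{thm:disc}}
For $k\Delta\le T/2$, \eqref{eq:tau} gives $x_k\le c$. Hence $|R_k-R_1|\le c\sum_{l\le k}|\beta_l|\le c\sqrt{k\Delta}$. So there is $t_*>0$, independent of $K$, such that $S_k$, $R_k$, $\Lambda_k$, and their inverses are bounded for $k\Delta\le2t_*$. In this range, $\beta_k=\Delta\bQ\Lambda_k^\top S_k=O(\Delta)$.

Suppose that equilibria exist for arbitrarily large $K$. The linear interpolations of $(S_k,R_k)$ are uniformly Lipschitz on $[0,t_*]$. By \eqref{eq:Rk}, a subsequence converges uniformly to a solution of
\[
\dot S=\beta^\top\bQ^{-1}\beta,\qquad\dot R=a\beta^\top\Sigma-b\beta(\Sigma+I),\qquad\beta=\bQ\Lambda^\top S,\qquad\Lambda^\top=\Sigma R^{-1},
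\]
with $S_0=C^{-1}$.

For large $K$ and $k\Delta\le t_*$, the matrices $A_k^{-1}$ are bounded by \eqref{eq:ric}, since $L_{k+1}\le M_{k+1}+M_{k+1}^\top$ and $U_{k+1}=I+O(\Delta)$. By \eqref{eq:decay}, $\sum_{k\Delta\le t_*}|V_k|^2\le c$. Since $\Lambda_k-A_k^{-1}=-A_k^{-1/2}V_kA_k^{-1/2}$, we get
\[
\sum_{k\Delta\le t_*}\Delta\,|\Lambda_k-A_k^{-1}|^2\le c\Delta\to0 .
\]
So the limit $\Lambda$ is symmetric and positive semidefinite. Being invertible, it lies in $\PD$.

The computation leading to \eqref{eq:H} shows that $S$ and $H=\Sigma R$ satisfy the hypotheses of Proposition~\ref{prop:rigid}, with the trivial filtration and $q=1$. Therefore $[C,\bQ]=0$, which is \eqref{eq:comm}.\qed

\end{document}
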